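\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\len}{\operatorname{len}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Line}{\textnormal{\textsc{Line}}}
\newcommand{\rR}{\mathsf{R}}
\newcommand{\rL}{\mathsf{L}}

\begin{document}

\title{The Complexity of Limited Batching in a Compact Storage System with Side Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot in a side-access storage system reaches a requested bin through a
tunnel that is opened by lifting other bins. The energy spent is the number
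of bins lifted. We study energy minimization when up to $k$ requested bins
may be retrieved per lift. For $k=1$, the problem with two stacks is known
to be solvable in polynomial time. We prove that it is strongly NP-complete
with two stacks for every $k\ge2$. We then determine, up to a factor of
two, the best approximation ratio on tall instances, a class on which every
order of single retrievals is feasible. On this class, a fixed rule that
never batches has ratio $k$. If $k\ge3$ and the number of stacks is part of
the input, then no polynomial-time algorithm has ratio $k/2-\varepsilon$
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if it may ignore the limit
$k$. Under the same complexity assumption, the problem with arbitrarily
many stacks and no batch limit has no constant-factor approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}

A compact storage system with side access keeps its bins in a row of
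vertical stacks without aisles. To serve a pick list, it repeatedly lifts
the upper parts of some stacks, lets a robot drive through the opening, and
lowers them again. Each such cycle costs one unit of energy per lifted bin.
Several requested bins, called targets, can share a cycle if they are
suitably aligned. Alignment depends on earlier decisions, because removing
a target lowers every bin above it.

Sharing cycles, or batching, saves much energy. In the experiments of
\citet{Gul}, it saves more than a third on average relative to optimal
single-target retrieval, but it also takes much longer to optimize. That
paper therefore proposes a limit on the number of targets per cycle, and
asks how much of the saving survives under a limit that permits faster
optimization. We address this question in the worst case, for both exact
and approximate optimization.

\paragraph{Previous work.}
\citet{FGGN} formulate the problem without a batch limit as the Side-Access
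Compact Retrieval Problem (SACRP) and prove it strongly NP-complete. Their
reduction has three stacks and encodes the numbers of a 3-Partition
instance as batch sizes, so it does not apply under a fixed limit.
\citet{Gul} treats one target per cycle, writes the energy as a constant
plus a pairwise ordering penalty, and solves the two-stack case in
$O(n^6)$ time for $n$ targets. We know of no earlier complexity result for
a fixed limit of two or more, and of no inapproximability result for the
SACRP. From \citet{FGGN} we take two devices: removing low targets to align
high ones, and making stacks so high that energy essentially counts cycles.

Counting cycles resembles the shortest common supersequence problem, which
has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$
\citep{JL}. That result does not transfer directly. A stack is not a fixed
string: its targets may leave in any order, and their levels change with
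the order. We use methods developed for ordering constraint satisfaction,
namely the multiscale instances of \citet{CMM} and the dictatorship tests
and coarsening of orders of \citet{GHMRC}; see also \citet{AMW}. Our
starting point is the 2-to-1 Games Theorem \citep{DKKMS,KMS}, and we reduce
degrees by random sampling in the manner of \citet{Tre}. The Unique Games
Conjecture is not needed.

\paragraph{Our Contribution.}
Let $E_k$ be the minimum energy with at most $k$ targets per cycle. First,
we show that computing $E_k$ is strongly NP-hard for every $k\ge2$ and
every fixed number $m\ge2$ of stacks (Theorem~\ref{thm:two}). One stack is
easy, so this settles the complexity of exact optimization for all pairs
$(m,k)$ with $k\ge2$. In particular, the tractability of two stacks ends as
soon as two targets may share a cycle.

Second, we bound the saving that an efficient algorithm can guarantee.
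Batching with limit $k$ reduces energy by a factor of at most $k$. With the
number of stacks part of the input, we show that it is NP-hard under
randomized reductions to distinguish
\[
E_k\le\Bigl(\frac1k+\varepsilon\Bigr)E_1\ \text{ for all }k
\qquad\text{from}\qquad
E_\infty\ge\Bigl(\frac12-\varepsilon\Bigr)E_1
\]
(Theorem~\ref{thm:gap}). For example, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm always saves
$51\%$ on instances where $99\%$ can be saved. The hard instances belong to
a class, which we call tall, on which optimal single-target retrieval is
trivial. On this class and under the same assumption, the best
approximation ratio lies between $k/2$ and $k$. It follows that the SACRP
has no constant-factor approximation (Corollary~\ref{cor:approx}).

Section~\ref{sec:model} states the problem. Section~\ref{sec:two} treats
two stacks, and Section~\ref{sec:many} treats approximation.
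Section~\ref{sec:conclusion} lists open problems. The longer proofs are in
the appendix.

\section{Problem Statement and the Benefit of Batching}\label{sec:model}

We add a batch limit to the model of \citet{FGGN}
(Section~\ref{sec:system}) and compare batched with single-target retrieval
(Section~\ref{sec:benefit}).

\subsection{The Storage System and the Batch Limit}\label{sec:system}

The stacks are numbered $1,\dots,m$ from the entry side. The \emph{level}
of a bin is the number of bins currently below it. An instance gives the
number of bins in each stack and a pick list of $n$ targets. Target $b$
lies in stack $s(b)$ at initial level $h(b)$. We write $[N]=\{1,\dots,N\}$.

A \emph{cycle} begins by lifting a top segment, possibly empty, of each
stack. A bin \emph{rests} if it is neither lifted nor retrieved. The robot
then retrieves one or more targets in succession, and these form the
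\emph{batch} of the cycle. A target at level $h$ of stack $s$ can be
retrieved when exactly $h+1$ bins rest in stack $s$ and exactly $h$ bins
rest in each stack $t<s$. Finally, the lifted bins are lowered onto the
resting ones. We may assume that nothing is lifted beyond the last stack
from which the cycle retrieves.

A \emph{schedule} is a sequence of cycles that retrieves every target. Its
\emph{energy} is the number of lifted bins, summed over the cycles. For
$k\in\{1,2,\dots,\infty\}$, let $E_k$ be the minimum energy of a schedule
whose batches have size at most $k$. The case $k=1$ is the problem of
\citet{Gul}, and $k=\infty$ is the SACRP.

We call an instance \emph{tall} if the number of non-target bins in every
stack exceeds $\max_b h(b)$. In a tall instance, no stack ever becomes too
short for the robot to cross.

\begin{lemma}[Shape of a batch]\label{lem:shape}
\leavevmode
\begin{enumerate}
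\item[(a)] The targets that a cycle takes from one stack occupy consecutive
levels.
\item[(b)] If stack $1$ has no targets, then all targets of a batch have
the same level.
\item[(c)] If a batch consists of a target at level $\ell_1$ of stack $1$
and a target at level $\ell_2$ of stack $2$, then
$\ell_2-\ell_1\in\{0,1\}$, and exactly the bins above these targets are
lifted.
\item[(d)] In a tall instance, any nonempty set of targets at a common
level is a possible batch.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the topmost resting bin of a stack can be retrieved. This gives (a)
and the last claim of (c). In (b), the number of resting bins in stack~1 is
constant during the cycle and equals the level of every retrieved target.
In (c), this number is $\ell_1$ or $\ell_1+1$ when the target of stack~2
leaves. For (d), let $h$ be the level. Leave $h+1$ bins in the stacks of
the chosen targets and $h$ bins in the other stacks to be crossed, and
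retrieve in increasing order of stack index.
\end{proof}

\subsection{The Benefit of Batching}\label{sec:benefit}

\begin{proposition}[Retrieval without batching]\label{prop:upper}
Every feasible instance satisfies $E_1\le kE_k$ for every finite $k$. In a
tall instance, energy $E_1$ is attained by processing stacks $1,\dots,m$ in
turn, each from top to bottom. This rule is therefore a $k$-approximation
on tall instances.
\end{proposition}

\begin{proof}
Between consecutive retrievals of a batch, lower the lifted bins and lift
the same bins again. This replaces each cycle by at most $k$ single-target
cycles of the same energy.

By the penalty identity \citep[Lemma~1]{Gul}, the energy of a feasible
single-target order is a constant plus a nonnegative penalty for each pair
of targets. A pair is penalized only if the target in the higher-indexed
stack, or the lower target in a common stack, goes first. The stated order
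is feasible in a tall instance and has no penalty.
\end{proof}

\section{Two Stacks: Routing on a Line and Strong NP-Completeness}
\label{sec:two}

We show that two stacks can simulate a routing problem on a line
(Section~\ref{sec:line}) and then prove that problem NP-hard
(Section~\ref{sec:gadget}).

\subsection{A Reduction from Routing on a Line}\label{sec:line}

Place some targets, called \emph{controls}, near the bottom of both stacks.
Removing a control from stack~1 shifts the upper part of that stack down
relative to stack~2. Removing one from stack~2 does the opposite. The
relative shift is thus a point moving on a line, and the supply of controls
limits the distance it can travel. Two targets higher up can share a cycle
only when this point is close to a prescribed position. Among such pairs,
taking a lower pair first costs extra energy, because the higher pair must
then be lifted. This leads to the following problem.

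\begin{definition}[Problem \Line]
There are \emph{requests} $1,\dots,N$, listed in \emph{priority order},
with integer positions $x_i$ and positive integer weights $w_i$. For an
order $\sigma$ of the requests, $\len(\sigma)$ is the length of the walk
that starts at $0$, visits their positions in this order, and returns to
$0$. Its \emph{inversion cost} is
\[
\inv(\sigma)=\sum_{i<j:\ j\text{ precedes }i\text{ in }\sigma}w_iw_j .
\]
Given integers $B\ge1$ and $K\ge0$, decide whether some order has
$\len(\sigma)\le2B$ and $\inv(\sigma)\le K$. All numbers are written in
unary.
\end{definition}

Problem \Line\ is related to the sorting buffer problem \citep{RSW}, in
which a buffer size limits the reordering.

\begin{proposition}[Simulation by two stacks]\label{prop:simulate}
An instance of \Line\ can be transformed in polynomial time into a tall
instance and a bound $E^*$ such that, for every $k\ge2$, it is a
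yes-instance if and only if $E_k\le E^*$. The new instance has two stacks
of equal, polynomially bounded height.
\end{proposition}

Appendix~\ref{app:simulate} contains the proof.

\subsection{Hardness of the Routing Problem}\label{sec:gadget}

We encode a truth value by the choice between two equally cheap ways of
shortening a zigzag.

\begin{lemma}[Zigzag gadget]\label{lem:gadget}
Let $\rR_1,\rL_1,\rR_2,\rL_2$ be requests in this priority order, with
positions $\rho,-\rho,\rho,-\rho$, where $\rho>0$, and weights $1,3,3,1$.
Every order of them has length $2\rho j$ for some $j\in\{2,3,4\}$, and
inversion cost at least $3(4-j)$. The inequality is strict if $j=2$. If
$j=3$, equality holds exactly for the orders
\[
\textnormal{true}=\rR_1\rL_1\rL_2\rR_2
\qquad\text{and}\qquad
\textnormal{false}=\rL_1\rR_1\rR_2\rL_2 .
\]
\end{lemma}

\begin{proof}
The number $j$ counts the maximal runs of requests with equal position. An
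order other than the priority order inverts two neighbors in the priority
order, which costs at least $3$. Its cost is exactly $3$ if and only if its
only inversion is $(\rR_1,\rL_1)$ or $(\rR_2,\rL_2)$. If $j=2$, then either
both $\rR_i$ come first, at cost at least $9$, or both $\rL_i$ come first,
at cost at least $7$.
\end{proof}

A true gadget begins and ends on the right, and a false gadget begins and
ends on the left. Consider a light request far to the right whose priority
lies midway between two gadgets. If no gadget in between reaches it, then
it can be served at its least possible cost exactly when one of the two
gadgets is true. This represents a clause with two positive literals. A
request far to the left represents a clause with two negative literals.
Planarity lets us position the gadgets so that no intermediate gadget
interferes. The placement of positive and negative clauses on opposite
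sides follows \citet{dBK}.

\begin{proposition}[Hardness on the line]\label{prop:line}
Problem \Line\ is NP-hard.
\end{proposition}

Appendix~\ref{app:line} contains the proof.

\begin{theorem}[Two stacks and two targets per cycle]\label{thm:two}
Fix a limit $k\in\{2,3,\dots,\infty\}$ and a number $m$ of stacks. If
$m\ge2$, deciding whether $E_k$ is at most a given bound is strongly
NP-complete, even on tall instances with stacks of equal height. If $m=1$,
then $E_k$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
A schedule has at most $n$ cycles and can be checked in polynomial time.
Propositions~\ref{prop:simulate} and~\ref{prop:line} give hardness for
$m=2$. For larger $m$, append stacks without targets.

Let $m=1$, and consider a maximal run of $j$ adjacent targets. By
Lemma~\ref{lem:shape}(a), it needs $\lceil j/k\rceil$ cycles of its own, or
one cycle if $k=\infty$. Each of them lifts all non-targets above the run.
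Taking maximal batches from top to bottom attains this lower bound.
\end{proof}

\section{Many Stacks: The Approximation Ratio up to a Factor of Two}
\label{sec:many}

We first construct random strings whose order is consistent if a given
formula is satisfiable and undetectable otherwise
(Section~\ref{sec:strings}). We turn these strings into stacks
(Section~\ref{sec:stacks}) and derive the energy gap
(Section~\ref{sec:gap}).

\subsection{Strings with a Hidden Order}\label{sec:strings}

Let $\Lambda$ be a finite set of colors. A \emph{label} is an element of
$\Lambda\times\mathbb R^3$, that is, a color and three real entries. A
\emph{random labeling} of an alphabet $V$ gives each symbol a finitely
supported distribution on labels. It turns a string $(v_1,\dots,v_r)$ into
a tuple $y=(y_1,\dots,y_r)$ by drawing each $y_i$ independently from the
distribution of $v_i$. For a permutation $\pi$ of $[r]$, write
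$y^\pi=(y_{\pi(1)},\dots,y_{\pi(r)})$.

A set $\mathcal A$ of $r$-tuples of labels is \emph{order-invariant} if
membership depends only on the sequence of colors and on the outcomes
($<$, $=$, $>$) of comparisons between real entries of $y_i$ and $y_j$ for
$i\ne j$.

\begin{lemma}[Hidden order]\label{lem:hidden}
Fix $r\ge2$, a finite set $\Lambda$, and $\theta\in(0,1)$. From a Boolean
formula one can compute in polynomial time an alphabet $V$ and the table of
a distribution $\mathcal D$ on $V^r$, with all $r$ marginals uniform, such
that the following hold.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then some word that uses each
symbol at most four times contains a string drawn from $\mathcal D$ as a
subsequence with probability at least $1-\theta$.
\item[(b)] If it is unsatisfiable, then for every random labeling, every
order-invariant set $\mathcal A$, and every permutation $\pi$, the labels
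$y$ of a string drawn from $\mathcal D$ satisfy
\[
\bigl|\Pr[y\in\mathcal A]-\Pr[y^\pi\in\mathcal A]\bigr|\le\theta .
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:hidden} contains the proof. Because a symbol may occur
several times in (a), 2-to-1 games suffice in place of unique games.

\subsection{From Strings to Stacks}\label{sec:stacks}

Fix $\varepsilon\in(0,1/12]$. Let $d=\lceil8/\varepsilon\rceil$, and choose
an integer $r$ with
\begin{equation}\label{eq:r}
420\,d\,r^{-2\varepsilon}\le\tfrac12 .
\end{equation}
Apply Lemma~\ref{lem:hidden} with $\theta=r^{-r}\le\varepsilon/20$ and
$\Lambda=\{1-r,\dots,r-1\}\cup\{\bot\}$. Let $M=M_0|V|$, where $M_0$ is a
sufficiently large multiple of $r$ depending only on $\varepsilon$. The
elements of $V\times[M]$ are called \emph{zones}. Number them arbitrarily,
and give the $i$th zone $z$ the \emph{base level} $H(z)=2ri$.

Suppose objects $1,\dots,r$ have distinct base levels $H_1,\dots,H_r$. The
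\emph{code} of an order $\sigma$ of these objects is the vector
\[
c_\sigma(i)=\#\{j:\ j\text{ precedes }i\text{ in }\sigma,\ H_j<H_i\}.
\]
This is the classical inversion table. It determines $\sigma$, as one sees
by inserting the objects in increasing order of base level.

We generate $m'=d|V|M/r$ stacks independently. For each stack, draw a
string $(v_1,\dots,v_r)$ from $\mathcal D$ and a uniformly random sequence
of distinct indices $j_1,\dots,j_r\in[M]$. Put $z_i=(v_i,j_i)$, and place
target $i$ at initial level $H(z_i)+c_{\id}(i)$, where $\id$ is the order
$1,\dots,r$. The targets then lie in the same vertical order as their
zones. If they are retrieved in order $\sigma$, target $i$ leaves at level
\begin{equation}\label{eq:level}
H(z_i)+c_{\id}(i)-c_\sigma(i).
\end{equation}
In particular, retrieval in string order brings each target to its base
level. There are $n=rm'=d|V|M$ targets, all below level $H^*=2r(|V|M+1)$.

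Finally, put $m_0=\lceil m'/\varepsilon\rceil$ stacks without targets on
the entry side, and fill every stack with non-targets to height
$G=\lceil H^*/\varepsilon\rceil$. The resulting instance is tall.

\begin{proposition}[Gap in the number of cycles]\label{prop:cycles}
Each of the following holds with probability at least $4/5$ in the
respective case.
\begin{enumerate}
\item[(a)] If the formula is satisfiable, then for every finite $k$ there
is a schedule with limit $k$ and at most $(1/k+\varepsilon)n$ cycles.
\item[(b)] If it is unsatisfiable, then every schedule, with batches of any
size, has more than $(1/2-\varepsilon)n$ cycles.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:cycles} contains the proof. The constant $1/2$ comes from
a count. A cycle can be described accurately enough by about $2\log_2 r$
bits, half for its level and half for its time. By
Lemma~\ref{lem:hidden}(b), a fixed description fits the random instance
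with probability about $r^{-n}$. About $n/2$ cycles are therefore needed.

\subsection{The Energy Gap}\label{sec:gap}

\begin{theorem}[Hardness of detecting the benefit of batching]
\label{thm:gap}
For every $\varepsilon>0$ there is a randomized polynomial-time reduction
from satisfiability to tall instances such that, with probability at least
$3/4$,
\begin{enumerate}
\item[(a)] a satisfiable formula yields $E_k\le(1/k+\varepsilon)E_1$ for
every finite $k$, and
\item[(b)] an unsatisfiable formula yields
$E_\infty\ge(1/2-\varepsilon)E_1$.
\end{enumerate}
The number of stacks grows with the formula. The stacks have equal,
polynomially bounded height, and the number of targets per stack is bounded
in terms of $\varepsilon$ alone.
\end{theorem}

\begin{proof}
Assume $\varepsilon\le1/12$ and use the instance of
Section~\ref{sec:stacks}, which can be sampled with negligible error. Every
cycle lifts at least $m_0(G-H^*)\ge(1-\varepsilon)m_0G$ bins and at most
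$(m_0+m')G\le(1+\varepsilon)m_0G$ bins. A single-target schedule has $n$
cycles. The two cases of Proposition~\ref{prop:cycles} therefore give
\[
\frac{E_k}{E_1}\le\Bigl(\frac1k+\varepsilon\Bigr)
\frac{1+\varepsilon}{1-\varepsilon}\le\frac1k+5\varepsilon,
\qquad
\frac{E_\infty}{E_1}\ge\Bigl(\frac12-\varepsilon\Bigr)
\frac{1-\varepsilon}{1+\varepsilon}\ge\frac12-2\varepsilon .
\]
Replace $\varepsilon$ by $\varepsilon/5$.
\end{proof}

\begin{corollary}[Limits of approximation]\label{cor:approx}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let the number of stacks
be part of the input.
\begin{enumerate}
\item[(a)] Fix a finite $k\ge3$ and $\rho<k/2$. No polynomial-time
algorithm finds a schedule of energy at most $\rho E_k$ on every tall
instance, even if it is randomized with bounded error and may use batches
of any size.
\item[(b)] The SACRP has no polynomial-time constant-factor approximation.
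\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\varepsilon$ with $\rho(1/k+\varepsilon)<1/2-\varepsilon$. By
Proposition~\ref{prop:upper}, we can compute $E_1$. Comparing the energy of
the returned schedule with $(1/2-\varepsilon)E_1$ then separates the two
cases of Theorem~\ref{thm:gap}. This proves (a). Since $E_\infty\le E_k$, a
$\rho$-approximation for the SACRP would contradict (a) for $k>2\rho$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A limit on the batch size does not by itself make retrieval easy to
optimize. Exact optimization is strongly NP-hard with two stacks and two
targets per cycle. On tall instances with many stacks, and unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm improves the
worst-case ratio of a rule that never batches by more than a factor of two.
Our constructions use high stacks, so they do not rule out good algorithms
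for systems of small height or for typical pick lists.

Several questions remain open. The gap between $k/2$ and $k$ is not closed,
and for $k=2$ we obtain no constant lower bound above one. The upper bound
$k$ is proved only for tall instances, and the lower bound uses a
randomized reduction. It would also be useful to know whether batched
retrieval has an approximation scheme when the number of stacks is fixed.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

Notation introduced within a subsection is local to it.

\subsection{The Simulation by Two Stacks}\label{app:simulate}

\begin{proof}[Proof of Proposition~\ref{prop:simulate}]
\emph{Step 1 (Construction).} Let $w=\sum_iw_i$, and set
\begin{gather*}
S=2N+1,\qquad C=SB,\qquad R=2C(C+w)+1,\qquad p=Rw,\\
Z=C(C+p),\qquad D=S\max_i|x_i|+C+p,\qquad G=8D(p+1)+2R^2K+4Z.
\end{gather*}
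Then $R^2>2C(CR+p)\ge2Z$. Both stacks contain $G$ bins.

Each stack has $C$ controls. They lie at levels $0,2,\dots,2C-2$ in stack~1
and at levels $4C,4C+2,\dots,6C-2$ in stack~2. Above them are $p$
\emph{pairs} of targets, numbered from the bottom. Request $i$ owns $Rw_i$
consecutive pairs, with request~1 at the top and request $N$ at the bottom.
If pair $j$ belongs to request $i$, its targets lie at level $8Dj+Sx_i$ in
stack~1 and at level $8Dj$ in stack~2. The instance is tall and has
polynomially many bins.

Any two targets of a stack are separated by a non-target. By
Lemma~\ref{lem:shape}(a), a batch thus has at most one target from each
stack. At all times, the controls of stack~1 have levels in $[0,2C-2]$,
those of stack~2 have levels in $[4C,6C-2]$, and pair $j$ has levels in
$[8Dj-D,8Dj+D]$. These ranges are at distance at least two from each other.
By Lemma~\ref{lem:shape}(c), every batch is a single target or one of the
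$p$ pairs.

\emph{Step 2 (Energy).} Each cycle lifts the bins above its targets. If it
retrieves only a target of stack~2, at level $\ell$, it also lifts $y-\ell$
bins of stack~1, where $y$ is the current size of that stack. Call this
amount the \emph{crossing cost}. The energy of a schedule is thus the sum
of three terms:
\begin{itemize}
\item the constant $E^0$ that counts, for each target, the non-targets
above it;
\item the number of \emph{inversions}, each consisting of two targets of
one stack of which the lower is retrieved first;
\item the crossing costs.
\end{itemize}
At most $2Z$ inversions involve a control. The crossing cost of a control
$b$ of stack~2 differs from $G-h(b)$ by at most $C+p$. Let $E'$ be $E^0$
plus the sum of $G-h(b)$ over these controls. Then the energy equals
\begin{equation}\label{eq:energy}
E'+I+X+e\qquad\text{with }-Z\le e\le3Z,
\end{equation}
where $I$ counts the inversions among the non-control targets and $X$ is
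their total crossing cost. We set $E^*=E'+2R^2K+3Z$.

Let $\xi$ be the number of controls retrieved so far from stack~1 minus the
number retrieved from stack~2. It moves from $0$ to $0$ in $2C$ unit steps.
If every pair is retrieved as a batch, then for each remaining pair of
request $i$, the level in stack~2 minus the level in stack~1 equals
$\xi-Sx_i$.

\emph{Step 3 (From an order to a schedule).} Let $\len(\sigma)\le2B$ and
$\inv(\sigma)\le K$. For each request $i$ in order $\sigma$, retrieve
controls to move $\xi$ directly to $Sx_i$, and then retrieve the pairs of
$i$ as batches from top to bottom. The closed walk of $\sigma$ moves at
most $B$ in each direction, so the controls suffice. Retrieve the remaining
controls last. Then $X=0$ and $I=2R^2\inv(\sigma)$, so the energy is at
most $E^*$.

\emph{Step 4 (From a schedule to an order).} Consider a schedule of energy
at most $E^*$. If some pair is split, then
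$X\ge(G-D)-(8Dp+D)>2R^2K+4Z$, contrary to \eqref{eq:energy}. Every pair is
therefore a batch, and \eqref{eq:energy} gives
$I\le2R^2K+4Z<2R^2(K+1)$.

For each request, choose one of its pairs uniformly and independently.
Order the requests by the retrieval times of the chosen pairs. This order
$\sigma$ has $\Ex[\inv(\sigma)]\le I/(2R^2)<K+1$, so some choice has
$\inv(\sigma)\le K$. By Lemma~\ref{lem:shape}(c), $|\xi-Sx_i|\le1$ when the
chosen pair of request $i$ is retrieved. Hence $S\len(\sigma)\le2C+2N$.
Since $2N<S$ and lengths are integers, $\len(\sigma)\le2B$.
\end{proof}

\subsection{Hardness on the Line}\label{app:line}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
\emph{Step 1 (The source problem).} Vertex cover is NP-hard on planar
graphs \citep{GJS}. Every planar graph has a planar drawing, computable in
polynomial time, with all vertices on a line that each edge crosses at most
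once \citep{KW}. Replace each crossing point by two consecutive vertices on
the line, joined by an edge and attached to one half of the old edge each.
This subdivides the edge twice, which raises the vertex cover number by
exactly one \citep{Pol}.

It is therefore NP-hard to decide whether a graph of the following form has
a vertex cover of size at most $\kappa$. Its vertex set is $[\nu]$, with
$\nu\ge\kappa$. Its edges are split into classes $F^+$ and $F^-$, and
neither class contains edges $ab$ and $uv$ with $a<u<b<v$.

\emph{Step 2 (Clauses).} Introduce variables $t_1,\dots,t_{2\nu}$ and the
clauses
\begin{align*}
&t_{2u}\vee t_{2v}\quad(uv\in F^+),
&&\neg t_{2u-1}\vee\neg t_{2v-1}\quad(uv\in F^-),\\
&t_{2v-1}\vee t_{2v}\quad(v\in[\nu]),
&&\neg t_{2v}\quad(v\in[\nu]).
\end{align*}
The least number of violated clauses equals the vertex cover number.
Indeed, given a cover, make $t_{2v}$ true and $t_{2v-1}$ false for each
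vertex $v$ in it, and do the opposite for the other vertices. Only the unit
clauses of the cover are violated. Conversely, given an assignment, select
every $v$ for which $t_{2v}$ is true or $t_{2v-1}$ is false. Each selected
vertex has a violated clause in the second row, and each uncovered edge has
a violated clause in the first row. Adding one endpoint of each uncovered
edge gives a cover of the required size.

\emph{Step 3 (Heavy requests).} Let $\Gamma=|F^+|+|F^-|+1$ and
$\rho=2\Gamma+1$. Let $\delta^\pm(v)$ count the edges $ab\in F^\pm$ with
$a<v<b$. Define the \emph{centers}
\[
c_{2v}=\Gamma-\delta^+(v)\in[1,\Gamma],\qquad
c_{2v-1}=\delta^-(v)-\Gamma\in[-\Gamma,-1].
\]
Suppose $uv\in F^\pm$ and $u<v'<v$. An edge of the same class that passes
over $u$ or $v$ also passes over $v'$, and so does $uv$ itself. Hence
$\delta^\pm(v')>\max\{\delta^\pm(u),\delta^\pm(v)\}$. For a clause on $t_g$
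and $t_{g'}$ and any $f$ with $g<f<g'$, we conclude that
\begin{equation}\label{eq:centers}
\begin{aligned}
c_f&<\min\{c_g,c_{g'}\}&&\text{if the clause is positive},\\
c_f&>\max\{c_g,c_{g'}\}&&\text{if the clause is negative}.
\end{aligned}
\end{equation}

Let $q$ be the number of clauses, $\omega=2\nu(12\nu+10)$, and
$W=q\omega+q^2+\nu+1$. Gadget $g$ consists of six \emph{heavy} requests. In
priority order, they are an opening anchor, four \emph{inner} requests, and
a closing anchor:
\[
\begin{array}{l|cccccc}
&\text{anchor}&\rR_1&\rL_1&\rR_2&\rL_2&\text{anchor}\\\hline
\text{position}&c_g&c_g+\rho&c_g-\rho&c_g+\rho&c_g-\rho&c_g\\
\text{weight}&(6\nu+1)W&W&3W&3W&W&(6\nu+1)W
\end{array}
\]
The gadgets follow each other in the priority order for $g=1,\dots,2\nu$.
Their total weight is $\omega W$.

\emph{Step 4 (Clause requests and bounds).} Each clause $C$ becomes a
request of weight one. Suppose $C$ involves $t_g$ and $t_{g'}$ with $g<g'$.
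Its position is $\min\{c_g,c_{g'}\}+\rho$ if it is positive, and
$\max\{c_g,c_{g'}\}-\rho$ if it is negative. Its \emph{span} is the
sequence of heavy requests from the closing anchor of $g$ to the opening
anchor of $g'$. The weights in the span form a palindrome of even length.
Insert $C$ into the priority order at the middle of its span, and let
$\mu_C$ be the weight of either half.

By \eqref{eq:centers} and the choice of $\rho$, a positive clause lies
strictly to the right of every request in its span, and a negative clause
lies strictly to the left. In both cases it is within distance $\rho$ of
$c_g$ and of $c_{g'}$.

A unit clause $C=\neg t_g$ has position $c_g-\rho$. Its priority lies
between the opening anchor of $g$ and the inner requests, and $\mu_C=0$.
Ties in priority among clauses are broken arbitrarily.

Let $L_0$ be the length of the walk $0,c_1,\dots,c_{2\nu},0$, which is
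even. Set
\[
2B=L_0+12\nu\rho,\qquad K=6\nu W^2+\sum_C\mu_C+(\kappa+1)W-1.
\]
All numbers are polynomially bounded. Since $\mu_C\le\omega W$, the choice
of $W$ gives $K<(6\nu+1)W^2$.

\emph{Step 5 (From an assignment to an order).} Suppose an assignment
violates at most $\kappa$ clauses. Serve the gadgets in turn. Between the
anchors of gadget $g$, use the order true or false of
Lemma~\ref{lem:gadget} according to $t_g$. This has length $2B$ and
inversion cost $6\nu W^2$.

Serve each clause request as the walk passes its position, at the following
place. Let $C$ involve $t_g$ and $t_{g'}$ with $g<g'$.
\begin{itemize}
\item If $t_g$ satisfies $C$, serve it on the way to the closing anchor of
$g$. Otherwise, if $t_{g'}$ satisfies $C$, serve it on the way from the
opening anchor of $g'$. Its inversions with heavy requests cost $\mu_C$.
\item If $C$ is positive and violated, serve it between $\rR_2$ and $\rL_2$
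in gadget $g$. If it is negative and violated, serve it between $\rR_1$ and
$\rL_1$ in gadget $g'$. The cost is $\mu_C+W$.
\end{itemize}
Serve a unit clause $\neg t_g$ just before $\rL_1$ in gadget $g$. This
costs $0$ if it is satisfied and $W$ otherwise. The length remains $2B$.
Inversions between clause requests cost less than $q^2<W$, so the total
cost is at most $K$.

\emph{Step 6 (From an order to an assignment).} Let $\len(\sigma)\le2B$ and
$\inv(\sigma)\le K$. The inversion cost among heavy requests is a multiple
of $W^2$, and hence at most $6\nu W^2$. No anchor is therefore inverted
with a heavy request. The gadgets are served in turn, each between its
anchors.

Let $2\rho j_g$ be the length of the walk through the heavy requests of
gadget $g$. Omitting requests does not lengthen a walk, so the length bound
gives $\sum_gj_g\le6\nu$. By Lemma~\ref{lem:gadget}, the inversion cost
among heavy requests is at least $3W^2\sum_g(4-j_g)\ge6\nu W^2$. Equality
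must hold throughout. Thus no $j_g$ equals $2$ and $\sum_gj_g=6\nu$, so
every $j_g$ equals $3$ and every gadget is true or false. This defines an
assignment.

The heavy requests alone use the full length $2B$. A clause request served
between two consecutive heavy requests therefore lies between their
positions. In particular, a clause $C$ on $t_g$ and $t_{g'}$, with $g<g'$,
is served before or after its whole span.

If $C$ is served before its span, it is inverted with the first half, at
cost $\mu_C$. It pays at least $W$ more unless it is served after all inner
requests of $g$. In that case the last inner request lies on the same side
of $c_g$ as $C$, which means that $t_g$ satisfies $C$. Symmetrically, if
$C$ is served after its span, it pays at least $\mu_C$, and at least
$\mu_C+W$ unless $t_{g'}$ satisfies it. A unit clause $\neg t_g$ pays at
least $W$ unless it is served between the opening anchor and the first
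inner request of $g$. That request must then lie on the left, so $t_g$ is
false.

If $\kappa'$ clauses are violated, we obtain
$6\nu W^2+\sum_C\mu_C+\kappa'W\le K$, and hence $\kappa'\le\kappa$.
\end{proof}

\subsection{Strings with a Hidden Order}\label{app:hidden}

We use the following known results.

\begin{fact}[2-to-1 Games Theorem; \citealp{DKKMS,KMS}]\label{fact:games}
For every $\zeta>0$ there is an $L$ for which the following problem is
NP-hard. The input is a bipartite multigraph with sides $U$ and $U'$ and
edge set $F$. Each edge $e$ carries a map $p_e:[2L]\to[L]$ under which
every value has exactly two preimages. An assignment $\chi$ maps $U$ to
$[2L]$ and $U'$ to $[L]$, and satisfies $e=uw$ if $p_e(\chi(u))=\chi(w)$.
The task is to distinguish games in which some assignment satisfies at
least a $1-\zeta$ fraction of the edges from games in which none satisfies
more than a $\zeta$ fraction.
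\end{fact}

Fix $Q\ge2$ and $\gamma\in(0,1)$, and consider functions on
$\mathbb Z_Q^N$ with the uniform measure. Let $\Ex_\ell$ average over
coordinate $\ell$, and let $D_\ell f=f-\Ex_\ell f$. Let $T$ and $S$ be the
noise operators that resample each coordinate independently with
probability $\gamma$ and $1-\sqrt{1-\gamma}$, respectively, so that
$T=S^2$. Define $I_\ell(f)=\|D_\ell Sf\|_2^2$. Then $\sqrt{I_\ell}$ is a
seminorm bounded by $\|\cdot\|_2$.

\begin{fact}\label{fact:analysis}
The following hold for all $N$ and all $f:\mathbb Z_Q^N\to[0,1]$.
\begin{enumerate}
\item[(i)] $\|D_\ell Tf\|_2^2\le I_\ell(f)$ and
$\sum_\ell I_\ell(f)\le1/\gamma$.
\item[(ii)] $\|D_\ell Tf\|_3^3\le I_\ell(f)^{1+\alpha}$ for some
$\alpha=\alpha(Q,\gamma)>0$.
\item[(iii)] For every $\eta>0$ there is $\tau_0=\tau_0(Q,\gamma,\eta)>0$
such that $\max_\ell I_\ell(f)\le\tau_0$ implies
$\|Tf\|_2^2\le(\Ex f)^{1+\gamma/2}+\eta$.
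\end{enumerate}
\end{fact}

Part (i) follows from the Fourier expansion and $j(1-\gamma)^j\le1/\gamma$.
For (ii), the General Hypercontractivity Theorem \citep[Chapter~10]{OD}
gives $\alpha\in(0,1/2]$ with $\|Sg\|_{2+2\alpha}\le\|g\|_2$ for all $g$.
Apply it to $g=D_\ell Sf$ and use $|D_\ell Tf|\le1$. Part (iii) is the
Majority Is Stablest theorem \citep[Theorem~4.4]{MOO} applied to $Sf$ at
correlation $1-\gamma$. Here we bound the Gaussian noise stability of a
half-space of measure $\mu$ by $\mu^{2/(2-\gamma)}\le\mu^{1+\gamma/2}$,
which is Gaussian hypercontractivity.

Steps 4 and 5 below adapt arguments of \citet{GHMRC}. Step 6 is a
coordinate replacement argument of the kind used by \citet{MOO} and
\citet{Chan}.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
\emph{Step 1 (Constants).} We may assume that $\theta$ is rational. Choose
the following constants in order. Let $\gamma=\theta/(3r)$. Let $\delta$ be
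the reciprocal of an integer with $9r^2\delta^{\gamma/2}\le\theta/8$. Put
\[
A=6/\delta+1,\qquad \eta=\frac{\theta}{72r^2A},\qquad
A^*=(|\Lambda|A^3)^r\,2^{r+1}r/\gamma .
\]
Choose integers $J\ge8A^*/\theta$ and $Q\ge3r(r!)^J/\theta$. Let $\tau$ be
the reciprocal of an integer with $\tau\le\tau_0(Q,\gamma,\eta)$ and
$\tau^\alpha\le\theta/(8A^*)$. Finally, let $\zeta\le\theta/(3r)$ be small
enough for Step~4. Reduce the formula to a game as in
Fact~\ref{fact:games}, without isolated vertices.

\emph{Step 2 (Construction).} A \emph{random step} is the integer
$b=\pm\prod_{j=2}^rj^{\,e_j}$, where the sign and the exponents
$e_j\in\{0,\dots,J-1\}$ are uniform and independent. Multiplication by
$j\in\{2,\dots,r\}$ shifts one exponent. Hence
\begin{equation}\label{eq:step}
d_{\mathrm{TV}}(jb,b)\le1/J\qquad\text{for all integers }1\le|j|\le r,
\end{equation}
where $d_{\mathrm{TV}}$ is the total variation distance between the laws.

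For each edge $e$, fix a bijection $\phi_e:[2L]\to[L]\times[2]$ with first
component $p_e$. For $X\in\mathbb Z_Q^{2L}$, define
$X^e\in\mathbb Z_Q^{[L]\times[2]}$ by $X^e(\phi_e(\ell))=X(\ell)$. The
alphabet is $V=F\times\mathbb Z_Q^{[L]\times[2]}$, and a string is drawn as
follows.
\begin{enumerate}
\item Let $u\in U$ be the endpoint of a uniformly random edge.
\item Independently for each $\ell\in[2L]$, draw a uniform
$a_\ell\in\mathbb Z_Q$ and a random step $b_\ell$. Put
$X_i(\ell)=a_\ell+ib_\ell\bmod Q$ for $i\in[r]$.
\item Independently for each $i$, obtain $Y_i$ from $X_i$ by resampling
each coordinate with probability $\gamma$. Draw a uniform edge $e_i=uw_i$
at $u$ and a uniform edge $e_i'$ at $w_i$. Output $v_i=(e_i',Y_i^{e_i})$.
\end{enumerate}
Each $v_i$ is uniform on $V$. Since $r$, $Q$ and $L$ are constants, the
table of the distribution can be computed in polynomial time.

\emph{Step 3 (Proof of (a)).} Let $\chi$ satisfy at least a $1-\zeta$
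fraction of the edges. Read residues as integers in $[0,Q-1]$. If $e'$ has
endpoint $w\in U'$, give the symbol $(e',Y)$ the four times
$\pm Y(\chi(w),1)$ and $\pm Y(\chi(w),2)$. List every symbol once for each
of its times, in order of time and with ties broken arbitrarily. This is
the word.

For a random string, put $\ell=\chi(u)$. Consider three conditions: all
$e_i$ are satisfied, coordinate $\ell$ is never resampled, and all integers
$a_\ell+ib_\ell$ lie in $[0,Q-1]$. They fail with total probability at most
$r\zeta+r\gamma+r(r!)^J/Q\le\theta$. If they hold, then both
$a_\ell+ib_\ell$ and its negative are times of $v_i$. One of these two
sequences is strictly increasing in $i$, so the string is a subsequence of
the word.

For the rest of the proof, suppose that no assignment satisfies more than a
$\zeta$ fraction of the edges. Fix a random labeling, $\mathcal A$, and
$\pi$.

\emph{Step 4 (Few vertices have an influential coordinate).} A \emph{box}
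is a product of a subset of $\Lambda$ and three real intervals. For a box
$B$ and $w\in U'$, let $f_{w,B}(Y)$ be the probability that $(e',Y)$
receives a label in $B$, where $e'$ is a uniform edge at $w$. For $u\in U$,
let
\[
f_{u,B}(X)=\Ex_{e=uw}\,f_{w,B}(X^e),
\]
where $e$ is a uniform edge at $u$. Given $u$ and $X_1,\dots,X_r$, the
labels $y_i$ are independent, and $y_i\in B$ with probability
$Tf_{u,B}(X_i)$. Every vertex $v\in U\cup U'$ has an \emph{average label
distribution}, in which $B$ has mass $\Ex f_{v,B}$.

We use the following partition. Given a label distribution and an integer
$1/\delta'$, take the quantiles at the multiples of $\delta'$ for each of
the three real entries. These points and the open intervals between and
beyond them partition $\mathbb R$ into at most $6/\delta'+1$
\emph{buckets}. Each open bucket has mass at most $\delta'$ for each entry.
A \emph{cell} is a product of one color and three buckets.

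Call $u\in U$ \emph{influential} if $I_\ell(f_{u,B})>\tau$ for some $\ell$
and some box $B$. For $w\in U'$, let $\mathcal L(w)$ be the set of
coordinates $j$ such that $I_j(f_{w,B})\ge\tau/2$ for some box $B$. We
first bound the size of this set.

Form cells for the average label distribution of $w$ with
$\delta'=\tau/48$. For a box $B$, let $B'$ be the union of the cells
contained in $B$, which is again a box. Each of the three intervals of $B$
loses parts of at most two open buckets. Hence $B\setminus B'$ has mass at
most $\tau/8$, and $\|f_{w,B}-f_{w,B'}\|_2^2\le\tau/8$. If
$I_j(f_{w,B})\ge\tau/2$, then
\[
\sqrt{I_j(f_{w,B'})}\ge\sqrt{\tau/2}-\sqrt{\tau/8}=\sqrt{\tau/8}.
\]
By Fact~\ref{fact:analysis}(i), each $B'$ has at most $8/(\gamma\tau)$ such
coordinates. The number of possible $B'$ is bounded in terms of $\tau$ and
$|\Lambda|$. Thus $|\mathcal L(w)|\le A'$ for a constant
$A'=A'(\tau,\gamma,|\Lambda|)$.

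Suppose $I_\ell(f_{u,B})>\tau$. By convexity,
$\Ex_{e=uw}I_{\phi_e(\ell)}(f_{w,B})>\tau$. These influences are at most
one, so at least a $\tau/2$ fraction of the edges $e=uw$ at $u$ have
$\phi_e(\ell)\in\mathcal L(w)$. Assign such an $\ell$ to each influential
$u$. Assign to each $w$ the first component of a uniform element of
$\mathcal L(w)$, and make all undefined choices arbitrarily. The expected
fraction of satisfied edges is at least
$\Pr[u\text{ is influential}]\cdot\tau/(2A')$. With
$\zeta\le\theta\tau/(8A')$, the vertex $u$ drawn in Step~2 is therefore
influential with probability at most $\theta/4$.

\emph{Step 5 (Cells determine most comparisons).} Condition on a vertex $u$
that is not influential, and write $f_B=f_{u,B}$. Form cells for its
average label distribution with $\delta'=\delta$. There are at most $A$
buckets. Say that $y$ has a \emph{collision} if, for some $i\ne j$, an
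entry of $y_i$ and an entry of $y_j$ lie in the same open bucket.

Fix $i\ne j$ and entries $a,a'\in[3]$. For an open bucket $O$, let $B(a,O)$
be the box of labels whose entry $a$ lies in $O$. Since $X_i$ and $X_j$ are
each uniform, the probability that both chosen entries lie in $O$ is
\[
\Ex\bigl[Tf_{B(a,O)}(X_i)\,Tf_{B(a',O)}(X_j)\bigr]
\le\tfrac12\|Tf_{B(a,O)}\|_2^2+\tfrac12\|Tf_{B(a',O)}\|_2^2 .
\]
For fixed $a$, the masses $\Ex f_{B(a,O)}$ are at most $\delta$ and sum to
at most one. By Fact~\ref{fact:analysis}(iii), the sum of the displayed
bound over $O$ is at most $\delta^{\gamma/2}+A\eta$. A collision therefore
has probability at most $9r^2(\delta^{\gamma/2}+A\eta)\le\theta/4$.

\emph{Step 6 (Cells are nearly exchangeable).} Fix cells $B_1,\dots,B_r$,
and put $g_i=Tf_{B_i}$. The probabilities that $y$ and $y^\pi$ lie in
$B_1\times\dots\times B_r$ are
\[
\Ex\prod_ig_i(X_i)\qquad\text{and}\qquad\Ex\prod_ig_i(X_{\pi(i)}).
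\]
We pass from the first to the second one coordinate at a time. At
coordinate $\ell$, replace $(a_\ell+ib_\ell)_i$ by
$(a_\ell+\pi(i)b_\ell)_i$. Throughout, different coordinates are
independent, and the argument of each $g_i$ is uniform. Expand
$\prod_i(\Ex_\ell g_i+D_\ell g_i)$ into $2^r$ terms. All factors are
bounded by one in absolute value. Put $\Sigma_\ell=\sum_iI_\ell(f_{B_i})$.

The term with no factor $D_\ell g_i$ is unchanged by the replacement. A
term with exactly one such factor has expectation zero before and after it.

Consider a term with exactly two such factors, at positions $i$ and $j$.
Fix all coordinates other than $\ell$. The two factors become functions
$\varphi,\psi$ on $\mathbb Z_Q$, and the others become constants in
$[0,1]$. Define $\Psi(s)=\Ex_a[\varphi(a)\psi(a+s)]$, so that
$|\Psi|\le\|\varphi\|_2\|\psi\|_2$. By \eqref{eq:step}, the term changes by
at most
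\[
\bigl|\Ex\Psi((j-i)b)-\Ex\Psi((\pi(j)-\pi(i))b)\bigr|
\le\frac4J\|\varphi\|_2\|\psi\|_2
\le\frac2J\bigl(\|\varphi\|_2^2+\|\psi\|_2^2\bigr).
\]
Averaging over the other coordinates and using
Fact~\ref{fact:analysis}(i) bounds the change by $2\Sigma_\ell/J$.

For a term with three or more such factors, H\"older's inequality and
Fact~\ref{fact:analysis}(ii) bound the absolute value of its expectation by
$\max_i\|D_\ell g_i\|_3^3\le\tau^\alpha\Sigma_\ell$, both before and after
the replacement.

One replacement thus changes the expectation by at most
$2^{r+1}(1/J+\tau^\alpha)\Sigma_\ell$. We have
$\sum_\ell\Sigma_\ell\le r/\gamma$, and there are at most
$(|\Lambda|A^3)^r$ tuples of cells. The laws of the cell tuples of $y$ and
$y^\pi$ therefore have $\ell_1$-distance at most
$A^*(1/J+\tau^\alpha)\le\theta/4$.

\emph{Step 7 (Proof of (b)).} The cell tuple determines whether there is a
collision. If there is none, it also determines membership in $\mathcal A$.
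Moreover, $y$ has a collision exactly when $y^\pi$ does. By Steps 5 and 6,
the two probabilities in (b) differ by at most $\theta/2$ given any $u$
that is not influential. Influential vertices add at most $\theta/4$.
\end{proof}

\subsection{The Gap in the Number of Cycles}\label{app:cycles}

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
\emph{Step 1 (Proof of (a)).} Take the word of Lemma~\ref{lem:hidden}(a).
By Markov's inequality, with probability at least $9/10$, at most
$\varepsilon m'/2$ of the sampled strings fail to be subsequences. Fix an
embedding of each of the other strings. This assigns their targets to
positions of the word.

Process the positions from left to right. At a position carrying symbol
$v$, group the assigned targets by their zones $(v,j)$. Each stack is
processed in string order, so by \eqref{eq:level} all targets of a group
are at its base level. By Lemma~\ref{lem:shape}(d), the group can be
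retrieved in batches of size $k$ and at most one smaller batch. There are
at most $4|V|M=4n/d$ groups. Retrieve the targets of the remaining stacks
one at a time. The number of cycles is at most
$n/k+4n/d+\varepsilon n/2\le(1/k+\varepsilon)n$.

For the rest of the proof, suppose that the formula is unsatisfiable, and
put $\beta=1/2-\varepsilon$.

\emph{Step 2 (Sketches).} A \emph{sketch} consists of the following data.
\begin{itemize}
\item For each symbol $v$, cut points
$\frac12=t_0\le t_1\le\dots\le t_{2dr}=n+\frac12$ in $\mathbb Z+\frac12$.
The nonempty open intervals between consecutive cut points are the
\emph{windows} of $v$.
\item A set of at most $\beta n$ \emph{records} $(z,\lambda,I)$, where
$z=(v,j)$ is a zone, $\lambda$ is an integer with $|\lambda|<r$, and $I$ is
a window of $v$. At most $M/r$ records may have a given symbol and a given
window.
\end{itemize}
An order $\sigma$ of $[r]$ is \emph{realizable} for windows $I_1,\dots,I_r$
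if there are distinct real times $x_i\in I_i$ that appear in order
$\sigma$. This holds if and only if $\inf I_i<\sup I_j$ whenever $i$
precedes $j$. For sufficiency, choose each time slightly above both the
preceding time and the left endpoint of its window.

A stack with zones $z_1,\dots,z_r$ \emph{fits} a sketch if there are
records $(z_i,\lambda_i,I_i)$ and an order $\sigma$, realizable for
$I_1,\dots,I_r$, such that
\begin{equation}\label{eq:fit}
\lambda_i=c_{\id}(i)-c_\sigma(i)\qquad\text{for all }i\in[r].
\end{equation}

\emph{Step 3 (A short schedule gives a sketch).} The number of targets with
a given symbol is a sum of independent variables in $[0,r]$. It has mean
$dM$ and variance at most $rdM$. By Chebyshev's inequality, every symbol
has at most $2dM$ targets, except with probability
$r|V|/(dM)\le1/10$.

Suppose this bound holds and some schedule has at most $\beta n$ cycles.
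Number the cycles $1,2,\dots$ in order of time. By Lemma~\ref{lem:shape}(b)
and \eqref{eq:level}, the targets of a cycle have a common level
$H(z)+\lambda$ with $|\lambda|<r$. Base levels are at least $2r$ apart, so
these targets share the zone $z$ and the value $\lambda$. Each symbol has
at most $2dM$ cycles. We can therefore choose its cut points so that each
window contains at most $M/r$ of them. For every cycle, record $z$,
$\lambda$, and the window containing its number. By \eqref{eq:level}, all
$m'$ stacks fit this sketch.

It remains to show that, with probability at least $9/10$, there is no
sketch that all $m'$ stacks fit.

\emph{Step 4 (A random stack rarely fits).} Fix a sketch. Each symbol has
at most $2dM$ records. Define a random labeling in which a symbol chooses
each of its records $(z,\lambda,I)$ with probability $1/(2dM)$ and receives
the label $(\lambda,H(z),\inf I,\sup I)$. With the remaining probability,
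it receives $(\bot,0,0,0)$.

Let $\mathcal A$ contain the tuples that have no color $\bot$, have
distinct base levels, and satisfy \eqref{eq:fit} for some order $\sigma$
that meets the endpoint criterion of Step~2. This set is order-invariant.
For $M\ge r^2$, any given sequence $j_1,\dots,j_r$ is drawn with
probability at most $2M^{-r}$. A union bound over the choices of records
gives
\begin{equation}\label{eq:union}
\Pr[\text{the stack fits}]\le2M^{-r}(2dM)^r\Pr[y\in\mathcal A]
=2(2d)^r\Pr[y\in\mathcal A].
\end{equation}

Let $\mathcal N(y)$ be the number of orders realizable for the windows of
$y$, with $\mathcal N(y)=0$ if $\bot$ occurs. Regard the $r$ labels as
fixed objects, and a permutation $\pi$ as the order in which they are
listed. Then $y^\pi\in\mathcal A$ requires $c_\pi=\lambda+c_\sigma$ for a
realizable order $\sigma$ of the objects. A code determines its order, so
each $\sigma$ accounts for at most one $\pi$. Averaging
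Lemma~\ref{lem:hidden}(b) over $\pi$ yields
\begin{equation}\label{eq:average}
\Pr[y\in\mathcal A]\le\theta+\Ex[\mathcal N(y)]/r!.
\end{equation}

To bound the expectation, fix the string $(v_1,\dots,v_r)$. In
$\mathbb R^r$, take the hyperplanes $x_i=x_j$ for $i<j$, and $x_i=t$ for
every cut point $t$ of $v_i$. There are at most
$\binom r2+r(2dr+1)\le4dr^2$ of them. They cut $\mathbb R^r$ into at most
\[
\sum_{j\le r}\binom{4dr^2}{j}\le(4edr)^r
\]
open regions. A choice of windows together with a realizable order is
witnessed by a point in one of these regions, and the region determines
both. Each choice of windows has probability at most $(2dr)^{-r}$. Hence
$\Ex[\mathcal N(y)]\le(2e)^r$. Using \eqref{eq:union}, \eqref{eq:average},
$\theta=r^{-r}$ and $r!\ge(r/e)^r$, we obtain
\[
\Pr[\text{the stack fits}]\le4\Bigl(\frac{4e^2d}{r}\Bigr)^r
\le\Bigl(\frac{60d}{r}\Bigr)^r .
\]
The stacks are independent, so all $m'=n/r$ of them fit with probability at
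most $(60d/r)^n$.

\emph{Step 5 (Counting sketches).} The cut points can be chosen in at most
$(n+1)^{2dr|V|}=(n+1)^{2rn/M}$ ways. Since $n\le dM^2$, this is at most
$(3/2)^n$ when $M_0$ is large. Given the cut points, there are at most
$|V|M\cdot2r\cdot2dr=4r^2n$ possible records. As $1/4\le\beta\le1/2$, the
number of sets of at most $\beta n$ records is at most
\[
(4er^2/\beta)^{\beta n}\le(7r^{1-2\varepsilon})^n .
\]
By \eqref{eq:r}, the probability that all stacks fit some common sketch is
at most
\[
\Bigl(\frac32\cdot7r^{1-2\varepsilon}\cdot\frac{60d}{r}\Bigr)^n
\le\Bigl(\frac34\Bigr)^n\le\frac1{10}.
\]
Together with Step~3, this proves (b).
\end{proof}

\end{document}
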